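# Noise penalization in Gaussian mixtures with many components: the degeneracy risk is not monotone in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy source separation with Gaussian mixture sources, an Inverse Wishart prior on the noise covariance alone is known to bound the likelihood, whatever the number $K$ of components. We study how large $K$ can be before the resulting estimator stops converging. We assume i.i.d. labels, at least as many sources as sensors, a fixed prior, and $T\ge K$ observations from a fixed finite Gaussian mixture. The error is the $L^1$ distance between the fitted and the true density.

With one sensor, the estimator is always consistent. With two sensors, or with five or more, it is consistent if and only if $K=o(T)$. With three sensors, it is consistent for $K=o(T/\log T)$, but its error tends to the largest possible value, 2, throughout the range $T\log\log T/\log T\ll K\ll T$. With four sensors, we only locate the threshold between $T/\log T$ and $T$. The main tool is a two-sided estimate of the likelihood gained from chance alignments of the observations.

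## I. Introduction

We consider the noisy mixing model of Snoussi and Mohammad-Djafari [1, Sections IV–V]. An observation $x_t\in\mathbb R^m$ is the sum of $As_t$ and a centered Gaussian noise with covariance $R\succ0$. The source vectors $s_t\in\mathbb R^n$ follow a mixture of $K$ Gaussians with arbitrary means and covariances $R_j\succeq0$. We take the labels i.i.d. and $n\ge m$. The observations then have density

$$g=\sum_{j=1}^K w_j\phi_j,\qquad \phi_j=\mathcal N(\mu_j,P_j),\qquad P_j=AR_jA^\top+R .$$

Since $n\ge m$, the only constraint on the means and covariances is $P_j\succeq R$. We therefore use the parameter $\gamma=(R,(w_j,\mu_j,P_j)_{j\le K})$.

### Penalized Maximum Likelihood

Let $x_1,\dots,x_T$ be i.i.d. with density $f$, a fixed mixture of $K_0$ nonsingular Gaussians. Up to a constant, the log-likelihood penalized by an Inverse Wishart prior on $R$ is

$$F(\gamma)=\Lambda(g)-\operatorname{pen}(R),\qquad \Lambda(g)=\sum_{t=1}^T\log\frac{g(x_t)}{f(x_t)},$$

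$$\operatorname{pen}(R)=\tfrac b2\log|R|+\tfrac12\operatorname{Tr}(\Psi R^{-1}),$$

where $b>0$ and $\Psi\succ0$ are fixed. We let $K$ depend on $T$, with $K_0\le K\le T$. More than $T$ components cannot increase the maximum [2], so $K=T$ is the nonparametric case.

We write $\hat\gamma$ for a global maximizer of $F$ and $\hat g$ for its density. The estimator is *consistent* if $\|\hat g-f\|_1\to0$ in probability. All our statements hold for every choice of maximizer.

Proposition 5 of [1] shows that $F$ is bounded above for every $K$. That paper motivates mixtures by the possibility of increasing $K$, and argues from the set of singularities that degeneracy becomes more likely in higher dimension. It leaves open whether the bounded criterion still gives a consistent estimator when $K$ grows.

For fixed $K$ and a penalty on each component covariance, consistency is studied in [3], [4]. Growing mixtures with prescribed lower bounds on the variances are treated in [5], [6], and unrestricted mixtures with known noise covariance in [7], [8]. The minimax rates of [9] allow an unknown common covariance, with $K$ fixed and eigenvalues bounded away from zero. In [10], the full posterior of a Dirichlet location mixture with an Inverse Wishart common covariance is shown to converge in every dimension. To our knowledge, the admissible growth of $K$ has not been determined when the noise level is chosen by maximizing $F$.

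### Main Contributions

| Sensors $m$ | Consistent when | Inconsistent when |
|---|---|---|
| 1 | always | never |
| 2 | $K=o(T)$ | $K\ne o(T)$ |
| 3 | $K=o(T/\log T)$ | $K\gg T\log\log T/\log T$ |
| 4 | $K=o(T/\log T)$ | $K\ne o(T)$ |
| $\ge5$ | $K=o(T)$ | $K\ne o(T)$ |

The sufficiency of $K=o(T/\log T)$ follows from the usual entropy argument, and we claim no novelty for it. The new points are the following.

*Exact thresholds:* we determine the admissible growth of $K$ for every $m\notin\{3,4\}$, and up to a factor $\log\log T$ for $m=3$.

*Complete degeneracy with three sensors:* for $K=\lfloor T/\sqrt{\log T}\rfloor$, the error tends to 0 when $m=1,2,5,6,\dots$ and to 2 when $m=3$. This holds for every $f$ as above, even a single Gaussian.

*Consistency despite degeneracy:* for $m\ge5$ and $T/\log T\ll K\ll T$, the fitted log-likelihood per observation diverges and the noise covariance approaches the singular matrices. The fitted density is nevertheless consistent.

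## II. Bounds on the penalized likelihood

We put $L=\log T$, and write "w.h.p." for "with probability tending to one". Inequalities are meant for large $T$. The positive constants $c,C$ may change from line to line, and never depend on $T$ or on the accuracy parameter $\varepsilon$.

The density $f$ is bounded, and

$$|\log f(x)|\le C(1+|x|^2),\qquad |\nabla\log f(x)|\le C(1+|x|),\qquad \textstyle\int\sqrt f<\infty .$$

Hence, w.h.p.,

$$\max_t|x_t|\le C\sqrt L,\qquad \sum_t\big(|x_t|^2+|\log f(x_t)|+f(x_t)^{-1/2}\big)\le CT. \tag{1}$$

Since $\operatorname{pen}$ is bounded below and $f$ belongs to the model,

$$\Lambda(\hat g)\ge F(\hat\gamma)-C\ge -C. \tag{2}$$

For $\phi=\mathcal N(\mu,P)$, let $\sigma_1^2\ge\dots\ge\sigma_m^2$ be the eigenvalues of $P$, and let $Q(x)=(x-\mu)^\top P^{-1}(x-\mu)$. Define

$$v=\prod_i\sigma_i,\qquad \lambda=\log^+\frac1{Tv},\qquad r=2+|\mu|+\sigma_1,\qquad M=\prod_i\sigma_i^{\,m-2i}.$$

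The quantity $\lambda$ measures the sharpness of $\phi$. Roughly, $M$ counts the distinguishable positions and orientations of a Gaussian of this shape.

An index $j$ refers to the component $\phi_j$. For a maximizer, we discard the components of weight zero and put $\tau_{tj}=w_j\phi_j(x_t)/\hat g(x_t)$.

**Lemma 1.** *A maximizer exists. Every maximizer satisfies*

$$\sum_t\tau_{tj}=Tw_j,\qquad \sum_{t,j}\tau_{tj}Q_j(x_t)\le CT,\qquad R\succeq h^2I,$$

*where $h^2=c_*/T$ for a constant $c_*\in(0,1]$. On the event (1), it also satisfies $\sum_jw_jr_j^2\le C$ and $\max_jr_j\le C\sqrt L$.*

*Proof:* see Appendix VII-A.

**Lemma 2.** *The following hold w.h.p.*

*(a) Every ellipsoid of volume at most $T^{-1-1/(8m)}$ contains at most $C$ observations.*

*(b) $\Lambda(\hat g)\le T\sum_jw_j\lambda_j+CT\log L$.*

*(c) If $a_T\to\infty$, then $\|\hat g-f\|_1\ge2\sum_{j:\lambda_j\ge a_T}w_j-o(1)$.*

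*Proof:* see Appendix VII-B.

The next bound uses the coding argument of [11]. We will need the exact power of $M$ and the division by $T$. Put $\alpha_\theta(g)=\int g^\theta f^{1-\theta}$.

**Proposition 1 (Cost of a component).** *Let $h_0>0$ and $\varepsilon\in[1/L,1/4]$ be nonrandom, possibly depending on $T$. For a suitable $C=C(m)$, put*

$$\operatorname{cost}(\phi)=\log^+\frac MT+C\log\Big(\frac r\varepsilon\log\frac{e\sigma_1}{h_0}\Big).$$

*W.h.p., for $\theta\in\{\frac12,1\}$,*

$$\theta\Lambda(g)\le T\big(\alpha_\theta(g)-1\big)+\sum_j\operatorname{cost}(\phi_j)+C\varepsilon T \tag{3}$$

*holds simultaneously for all $g=\sum_jw_j\phi_j$ with at most $2T$ terms, positive weights of sum at most 3, and covariances $\succeq h_0^2I$.*

*Proof:* see Appendix VII-C.

Unless stated otherwise, $h_0=h$. The components of $f$ cost $O(\log L)$, which we absorb into $C\varepsilon T$. By Lemma 1, the components of $\hat g$ satisfy

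$$\operatorname{cost}(\phi_j)\le\log^+(M_j/T)+C\log L\le CL. \tag{4}$$

**Corollary 1.** *For every $m$, the estimator is consistent if $K=o(T/L)$.*

*Proof:* take $\theta=\frac12$ and $\varepsilon=1/L$. By (2)–(4), $\alpha_{1/2}(\hat g)\to1$ in probability. Now use $\|\hat g-f\|_1^2\le8(1-\alpha_{1/2}(\hat g))$. ∎

*Remark 1:* The following count explains the table; it is not used in the proofs. A component of width $T^{-1/2}$ in $q$ directions, and of width 1 in the others, has $v=T^{-q/2}$ and $M=T^{q(m+1-q)/2}$. For $m=3$, $M$ is largest at $q=2$. Such needles have volume of order $1/T$, and can collect a growing number of observations each. For $m\ge5$, the maximum requires $q\ge3$, and such components collect only a bounded number. For $m=4$, the cases $q=2$ and $q=3$ are tied.

## III. Chance alignments of the observations

To bound $\max F$ from below, we need many disjoint groups of nearly aligned observations. We first plant such groups, and then show that the resulting list differs little from an i.i.d. sample. Comparison with a planted model is a known idea [12]. Here we plant one group at a time and apply Marton's transportation inequality [13] at each step.

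A *cluster law* is an exchangeable density $q$ of $k$ points of the torus $(\mathbb R/\mathbb Z)^m$ whose one-point marginal is uniform. Let $q_i$ be its $i$-point marginal, and put

$$\chi(q,N)=\sum_{i=2}^k\binom ki^2\binom Ni^{-1}\|q_i\|_\infty .$$

**Lemma 3.** *Start with $N_0$ independent uniform points. Insert, at uniformly random positions in the list, independent clusters with laws $q^{(1)},\dots,q^{(J)}$. Put $N_j=N_0+jk$. The resulting list can be coupled with $N_J$ independent uniform points so that the expected number of differing entries is at most*

$$\sum_{j=1}^J\sqrt{N_j\,\chi(q^{(j)},N_j)} .$$

*Proof:* see Appendix VII-D.

**Proposition 2 (Flat clusters).** *Let $m\ge5$. W.h.p. there are at least $cT$ disjoint sets of $3m-8$ observations with the following property. For each set, some Gaussian density with covariance $\succeq(L^2/T)I$ is at least $cT^{3/2}L^{-3}$ at all its points.*

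*Proof:* see Appendix VII-E.

**Proposition 3 (Needles).** *Let $m=3$ and $\lambda_*=KL/T$. Assume $K=o(T)$ and $\lambda_*/\log L\to\infty$. For every $\delta>0$, w.h.p.,*

$$\max F\ge K\big(L-(1+\delta)\lambda_*\big).$$

*Proof:* see Appendix VII-F.

Some mixtures constructed below contain a multiple of $f$ and have total weight less than one. The missing weight is then given to $f$, which can only increase $F$.

## IV. Degeneracy with three sensors

**Theorem 1.** *Let $m=3$, $K=o(T)$ and $K\log T/(T\log\log T)\to\infty$. Then $\|\hat g-f\|_1\to2$ in probability.*

*Proof:* here $o(1)$ denotes a quantity tending to zero in probability. Put $k_j=Tw_j$. The assumptions give $\lambda_*=o(L)$, $\log L=o(\lambda_*)$ and $T/L\le K$. Also, $KL=T\lambda_*$.

*Step 1: the total sharpness is small.* We have $M=\sigma_1\sigma_2^{-1}\sigma_3^{-3}$. Hence

$$M_j\le\min(r_jh^{-4},\,v_jh^{-6})\le Cr_jT^2e^{-\lambda_j},\qquad \lambda_j\le L/2+C.$$

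With $\theta=1$ and $\varepsilon=1/L$, (3) and (4) give

$$\Lambda(\hat g)\le\sum_j(L-\lambda_j)+CK\log L.$$

Comparing with (2) and Proposition 3, we obtain

$$\sum_j\lambda_j\le(1+o(1))K\lambda_* . \tag{5}$$

*Step 2: the weighted sharpness is large.* Lemma 2(b), (2) and Proposition 3 give

$$\sum_jk_j\lambda_j\ge(1-o(1))KL. \tag{6}$$

*Step 3: the terms of (6) can be capped at $L$.* Let $I=\{j:k_j\lambda_j>L\}$ and $g'=f+T^{-1}\sum_{j\in I}\phi_j$. For $j\in I$ we have $\lambda_j>0$, so that

$$\log\frac{g'(x_t)}{f(x_t)}\ge\max\Big(0,\ \lambda_j-\tfrac12Q_j(x_t)-C\Big).$$

Average over $j\in I$ with the weights $\tau_{tj}$, whose sum is at most one, and then sum over $t$. Lemma 1 gives $\Lambda(g')\ge\sum_Ik_j\lambda_j-CT$.

On the other hand, (3) gives $\Lambda(g')\le|I|L+CT\log L$. Thus $\sum_I(k_j\lambda_j-L)=o(KL)$, and (6) becomes

$$\sum_j\min(k_j\lambda_j,L)\ge(1-o(1))KL. \tag{7}$$

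*Step 4: almost all the weight is on sharp components.* Let $W$ be the total weight of the components with $\lambda_j\ge\sqrt{\lambda_*}$. The other components contribute at most $T\sqrt{\lambda_*}=o(KL)$ to (7).

Use $\min(y,L)\le\sqrt{yL}$, the Cauchy–Schwarz inequality and (5):

$$(1-o(1))KL\le\Big(L\cdot TW\cdot\sum_j\lambda_j\Big)^{1/2}\le(1+o(1))KL\sqrt W .$$

Therefore $W\to1$ in probability, and Lemma 2(c) concludes the proof. ∎

## V. Thresholds in the other dimensions

**Theorem 2.**

*(a) If $m=1$, the estimator is consistent for every sequence $K_0\le K\le T$.*

*(b) If $m=2$ or $m\ge5$, it is consistent when $K=o(T)$.*

*(c) If $m\ge2$ and $K\ge\kappa T$ along a subsequence, with $\kappa>0$, then there is $\delta>0$ such that $\|\hat g-f\|_1\ge\delta$ w.h.p. along this subsequence.*

The cases $m\le2$ are proved in Appendices VII-G and VII-H. We treat the others here.

### A. Inconsistency for $m\ge3$

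Put $N=K-K_0$, $R=I/T$ and

$$g=\tfrac12f+\frac1{2N}\sum_{t\le N}\mathcal N(x_t,R).$$

Then $g/f\ge\frac12$ everywhere, and $g/f\ge c\sqrt T$ at $x_1,\dots,x_N$. Hence

$$\max F\ge(K-K_0)L/2-CT. \tag{8}$$

If $K\ge\kappa T$, Lemma 2(b) gives $\sum_jw_j\lambda_j\ge\kappa L/4$. Since $\lambda_j\le mL$, the components with $\lambda_j\ge\kappa L/8$ have total weight at least $\kappa/(8m)$. Lemma 2(c) gives (c). ∎

*Remark 2:* If $m\ge3$ and $K\gg T/L$, then (8) gives $\Lambda(\hat g)/T\to\infty$. Since $\hat g\le|\hat R|^{-1/2}$, we also get $|\hat R|\to0$ in probability. In this range, comparing $\hat\gamma$ with the true parameter cannot prove consistency. We compare it instead with a mixture that retains its degenerate components.

### B. Consistency for $m\ge5$

Let $K=o(T)$ and fix $\varepsilon\in(0,1/4]$. Call a component of $\hat g$ *thin* if $v_j<T^{-1-1/(4m)}$. The identity

$$M=v^{2-m}\sigma_m^{-2}\prod_{i\le m-2}\sigma_i^{2(m-1-i)},$$

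together with Lemma 1 and (4), shows that every other component costs at most $(m-\frac74)L$.

Write $\hat g=g_1+g_2$, with the thin components in $g_1$. If necessary, move up to $K_0$ of them to $g_2$, so that $g_1$ has $K_1\le K-K_0$ components. Put $N=K-K_0-K_1$. The total cost of $g_2$ is then at most

$$(m-\tfrac74)NL+O(L). \tag{9}$$

*Removing the thin components.* Let $S$ be the set of indices $t$ such that $Q_j(x_t)\le L^2$ for some component of $g_1$. By Lemma 2(a), $|S|\le CK=o(T)$.

For $t\notin S$, (1) gives $g_1(x_t)\le h^{-m}e^{-L^2/2}\le\varepsilon f(x_t)$. For $t\in S$, we use

$$\hat g\le\varepsilon^{-1}(g_2+\varepsilon f)(1+g_1/f).$$

With $\Gamma=\sum_{t\in S}\log(1+g_1(x_t)/f(x_t))$, these bounds give

$$\Lambda(\hat g)\le\Lambda(g_2+\varepsilon f)+\Gamma+o(T). \tag{10}$$

*A competing parameter.* Since $N+|S|=o(T)$, Proposition 2 supplies $N$ disjoint sets that avoid $S$. Let $\psi_1,\dots,\psi_N$ be their Gaussian densities, and put

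$$g'=(1-2\varepsilon)f+\varepsilon g_1+\frac\varepsilon T\sum_{i\le N}\psi_i,\qquad R'=\big(\hat R^{-1}+TL^{-2}I\big)^{-1}.$$

This mixture has at most $K$ components, all with covariance $\succeq R'$. Moreover, $\operatorname{pen}(R')\le\operatorname{pen}(\hat R)+o(T)$.

The ratio $g'/f$ is at least $\varepsilon(1+g_1/f)$ on $S$, at least $c\varepsilon\sqrt TL^{-3}$ on the $N$ sets, and at least $1-2\varepsilon$ elsewhere. For $m\ge5$ we have $(3m-8)/2\ge m-\frac32$. Hence

$$\Lambda(g')\ge\Gamma+(m-\tfrac{13}8)NL-C\varepsilon T.$$

We now use the optimality of $\hat\gamma$ and (10). The unknown term $\Gamma$ cancels, leaving

$$\Lambda(g_2+\varepsilon f)\ge(m-\tfrac{13}8)NL-C\varepsilon T. \tag{11}$$

*Conclusion.* Apply (3) to $g_2+\varepsilon f$ with $\theta=1$. By (9) and (11), $NL\le C\varepsilon T$. So the total cost of $g_2$ is in fact at most $C\varepsilon T$.

Apply (3) again, with $\theta=\frac12$. By (11), $\alpha_{1/2}(g_2+\varepsilon f)\ge1-C\varepsilon$. Therefore, w.h.p.,

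$$\alpha_{1/2}(\hat g)\ge\alpha_{1/2}(g_2)\ge1-C\sqrt\varepsilon .$$

Since $\varepsilon$ is arbitrary, the estimator is consistent. ∎

## VI. Conclusion

The noise penalty of [1] bounds the likelihood for every $K$. Under our assumptions, it gives a consistent density for every $K$ only with one sensor. With two sensors, or at least five, the exact condition is $K=o(T)$. With three sensors, degeneracy comes earlier: $o(T)$ nearly singular components can absorb almost all the weight.

We have not closed the factor $\log\log T$ for $m=3$, nor located the threshold between $T/\log T$ and $T$ for $m=4$. Dependent labels and the case $n<m$ are not treated.

## VII. Appendix: Proofs

### A. Proof of Lemma 1

Since $g\le|R|^{-1/2}$, the matrix $R$ stays in a compact set of positive definite matrices along a maximizing sequence. Along a subsequence, $R$ and the weights converge, and each $(\mu_j,P_j)$ converges or goes to infinity. In the latter case, $\phi_j(x_t)\to0$ for all $t$. Replacing these components by $\mathcal N(0,R)$ in the limit gives a maximizer.

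Stationarity in the weights and means gives $\sum_t\tau_{tj}=Tw_j$ and $\mu_j=\sum_t\tau_{tj}x_t/(Tw_j)$. Stationarity under a common dilation of $R$ and all the $P_j$ gives

$$\sum_{t,j}\tau_{tj}Q_j(x_t)+\operatorname{Tr}(\Psi R^{-1})=m(T+b).$$

This proves the first three relations.

One may always add a positive semidefinite matrix to $R^{-1}$ while keeping $g$ fixed. The corresponding one-sided derivative gives $R\preceq\Psi/b$.

Put $S_j=\sum_t\tau_{tj}(x_t-\mu_j)(x_t-\mu_j)^\top/(Tw_j)$. Writing $P_j=R+BB^\top$ and differentiating in $B$ gives

$$(P_j-S_j)P_j^{-1}(P_j-R)=0.$$

Thus the symmetric matrices $I-P_j^{-1/2}S_jP_j^{-1/2}$ and $I-P_j^{-1/2}RP_j^{-1/2}$ have product zero. Each is $\preceq I$, so simultaneous diagonalization shows that their sum is $\preceq I$. This means $P_j\preceq S_j+R$.

The remaining bounds follow from (1) and

$$|\mu_j|^2+\operatorname{Tr}S_j=\frac1{Tw_j}\sum_t\tau_{tj}|x_t|^2 .\qquad∎$$

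### B. Proof of Lemma 2

Counting observations in ellipsoids is also the starting point of [4]. We use John's theorem [14]: if a finite set affinely spans $\mathbb R^m$, its enclosing ellipsoid of minimal volume is that of a subset of at most $m(m+3)/2$ points.

Almost surely, any $m+1$ observations affinely span $\mathbb R^m$. So it suffices to count the observations in the minimal ellipsoids $E$ of these polynomially many small subsets. Given such a subset, the probability that $E$ contains at least $y$ other observations is at most $(CT\operatorname{vol}(E)/y)^y$.

A union bound proves (a). It also shows that, w.h.p., every ellipsoid $E$ contains at most $C(T\operatorname{vol}(E)+L)$ observations. Integrating over the level sets of $\phi_j$ gives

$$\frac1T\sum_t\phi_j(x_t)\le C\Big(1+\frac L{Tv_j}\Big)\le CLe^{\lambda_j}.$$

By Jensen's inequality and Lemma 1,

$$\sum_t\log\hat g(x_t)=\sum_{j,t}\tau_{tj}\log\frac{w_j\phi_j(x_t)}{\tau_{tj}}\le\sum_jTw_j\log\Big(\frac1T\sum_t\phi_j(x_t)\Big).$$

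With (1), this proves (b).

For (c), take the union of the ellipsoids $\{Q_j\le a_T\}$ over the components with $\lambda_j\ge a_T$. Since $K\le T$, its volume is at most $Ca_T^{m/2}e^{-a_T}$. Its mass therefore tends to 0 under $f$, and to 1 uniformly under these components. ∎

### C. Proof of Proposition 1

*Envelopes.* The *type* of a Gaussian consists of the integers $a_i=\lfloor\log(\sigma_i/h_0)\rfloor\ge0$ and $\bar r=\lceil r\rceil$. Within a type, $M$ varies by a bounded factor. We claim that each type has a family of at most $(\bar r/\varepsilon)^CM$ functions $U$, with $\int U\le1+\varepsilon^2$, such that every Gaussian of the type lies below one of them.

Put $\delta=c\varepsilon^2$ and round each $\log\sigma_i$ down to $\delta\mathbb Z$. This leaves $(C/\delta)^m$ choices of $D=\operatorname{diag}(\sigma_i)$. On covariances we use the invariant metric $\|\log(P^{-1/2}P'P^{-1/2})\|_{\rm op}$.

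Let $X$ be skew-symmetric, with $|X_{il}|\le c\delta\sigma_l/\sigma_i$ for $i<l$. Since $D^{-1}e^XD=e^{D^{-1}XD}$, the matrix $e^XD^2e^{-X}$ is within $\delta/3$ of $D^2$. These rotations $e^X$ have Haar measure at least $\prod_{i<l}(c\delta\sigma_l/\sigma_i)$. By the packing argument, the orbit of $D^2$ under rotations has a $\delta$-net with at most

$$\prod_{i<l}\frac{C\sigma_i}{\delta\sigma_l}$$

elements.

For each element $P_0$ of this net, the ball of radius $\bar r$ has a $\delta$-net of at most $\prod_iC\bar r/(\delta\sigma_i)$ points $\mu_0$, for the norm $|P_0^{-1/2}\cdot|$. The total exponent of $\sigma_i$ in the two products is $(m-i)-(i-1)-1=m-2i$.

Finally, $|x-y|^2\ge(1-\delta)|x|^2-\delta$ when $|y|\le\delta$. Hence the functions $U=e^{C\delta}\mathcal N(\mu_0,e^{C'\delta}P_0)$, for suitable constants $C,C'$, are the required envelopes.

*A weighted union bound.* An *atom* is a triple consisting of a type, an envelope $U$ of that type, and an integer $l\ge1$. It represents the function $(l\varepsilon^2/T)U$. If the type has $n_U$ envelopes, give the atom the weight

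$$\pi=\frac{\varepsilon T}{2l^2\,\bar r^2\,n_U\prod_i(a_i+2)^2}.$$

These weights sum to at most $\varepsilon T$.

For a nonempty finite set $\mathcal A$ of atoms, let $g_{\mathcal A}$ be the sum of their functions and $\pi_{\mathcal A}$ the product of their weights. Then $\sum_{\mathcal A}\pi_{\mathcal A}\le\prod(1+\pi)\le e^{\varepsilon T}$, and

$$\mathbb Ee^{\theta\Lambda(g_{\mathcal A})}=\alpha_\theta(g_{\mathcal A})^T\le e^{T(\alpha_\theta(g_{\mathcal A})-1)} .$$

By Markov's inequality, with probability at least $1-2e^{-\varepsilon T}$, all $\mathcal A$ and both values of $\theta$ satisfy

$$\theta\Lambda(g_{\mathcal A})\le T(\alpha_\theta(g_{\mathcal A})-1)+\log(1/\pi_{\mathcal A})+2\varepsilon T. \tag{12}$$

Given $g$, replace its components by envelopes. Merge the terms with the same type and envelope, and round the weights up to multiples of $\varepsilon^2/T$. We obtain $g_{\mathcal A}\ge g$ with $\int(g_{\mathcal A}-g)\le C\varepsilon^2$. Hence $\alpha_\theta(g_{\mathcal A})\le\alpha_\theta(g)+C\varepsilon$, using the Cauchy–Schwarz inequality when $\theta=\frac12$.

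Moreover, $\log l\le3\log(1/\varepsilon)+\varepsilon^3l$, and the sum of $\varepsilon^3l$ over $\mathcal A$ is at most $4\varepsilon T$. Since the costs are nonnegative,

$$\log(1/\pi_{\mathcal A})\le\sum_j\operatorname{cost}(\phi_j)+C\varepsilon T.$$

Substitution in (12) gives (3). ∎

### D. Proof of Lemma 3

Marton's inequality [13] states the following. If $P$ is a product law on $N$ coordinates, any law $P'$ can be coupled with $P$ so that the expected Hamming distance is at most $\sqrt{N\,\mathrm{KL}(P'\|P)/2}$.

Inserting one cluster among $N-k$ uniform points gives the density

$$Z=\binom Nk^{-1}\sum_{|S|=k}q(x_S).$$

If $|S\cap S'|=i$, then $\int q(x_S)q(x_{S'})=\int q_i^2$. This equals 1 for $i\le1$, and is at most $\|q_i\|_\infty$ otherwise. Two independent uniform $k$-subsets share exactly $i$ elements with probability at most $\binom ki^2/\binom Ni$. Thus

$$\int Z\log Z\le\log\int Z^2\le\chi(q,N),$$

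and Marton's inequality proves the case $J=1$.

In general, let $X^{(j)}$ consist of $N_j$ uniform points, with the clusters $j+1,\dots,J$ inserted. Inserting the same cluster at the same positions in two lists preserves their Hamming distance. So $X^{(j-1)}$ and $X^{(j)}$ can be coupled at expected distance at most $\sqrt{N_j\chi(q^{(j)},N_j)}$. Gluing these couplings proves the lemma. ∎

### E. Proof of Proposition 2

The density $f$ is bounded below on $[0,1]^m$. On an enlarged probability space, the sample therefore contains, w.h.p., a list of $N=\lfloor cT\rfloor$ independent uniform points of this cube. We identify the cube with the torus.

Put $p=m-3$, $k=3p+1=3m-8$ and $\sigma=L/\sqrt T$. Fix small balls $B_1,\dots,B_k\subset[0,1/(4p)]^p$ such that any $p+1$ points from distinct balls span a simplex of volume at least $c$.

Draw, independently and uniformly, $u_l\in B_l$, $\xi_l\in[0,1]^3$, $H\in[0,1]^{3\times p}$, and a point $z$ of the torus. The points

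$$z+(u_l,\ Hu_l+\sigma\xi_l),\qquad l=1,\dots,k,$$

taken in random order, define a cluster law.

Any $i\le p+1$ of these points have a bounded joint density. Indeed, their first $p$ coordinates do. Given all the $u_l$, all the $\xi_l$ and the first $p$ coordinates of $z$, the last three coordinates of one point are uniform and independent of $H$. The differences $H(u_l-u_{l'})$ from that point have a bounded joint density, by the simplex condition.

Each further point contributes a conditional density of at most $C\sigma^{-3}$. Hence $\|q_i\|_\infty\le C\sigma^{-3(i-p-1)_+}$. For $N/2\le N'\le N$, this gives

$$N'\chi(q,N')\le\frac CT+C\sum_{i=p+2}^kT^{(i-k)/2}L^{-3(i-p-1)}=o(1).$$

Apply Lemma 3 with $J=\lfloor N/(2k)\rfloor$ and $N_J=N$. W.h.p., only $o(T)$ clusters are altered. A fraction $2^{-m}+o(1)$ of the clusters have $z\in[0,\frac12)^m$, and these do not wrap around the torus.

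Each of the remaining clusters lies within $\sqrt3\sigma$ of the affine space $\{z+(u,Hu):u\in\mathbb R^p\}$. Take the Gaussian centered at $z$, with variance 1 along this space and $\sigma^2$ across it. Its density is at least $c\sigma^{-3}$ on the cluster. ∎

### F. Proof of Proposition 3

Fix $\rho_0\in(0,1)$, on which the constants may depend. Put

$$k=\lfloor\rho_0T/K\rfloor,\qquad \rho=kK/T\le\rho_0 .$$

Then $k\to\infty$, $k\le L$ and $L/k\sim\lambda_*/\rho_0$. In particular, $T^{1/k}$ exceeds every fixed power of $L$.

*Step 1: reduction to uniform samples.* Cover the ball of radius $C\sqrt{\log L}$ by at most $L^C$ disjoint cubes $D$ of side $L^{-5}$, and put $p_D=\operatorname{vol}(D)\inf_Df$. The bounds on $f$ in Section II give

$$\inf_Df\ge(1-L^{-4})\sup_Df,\qquad p_D\ge L^{-C},\qquad \sum_Dp_D\ge1-2L^{-4}.$$

Thus $f$ is a mixture in which the uniform law on $D$ has weight $p_D$. By Chernoff's bound, the sample contains, w.h.p., disjoint lists of $N_D=\lfloor(1-L^{-4})p_DT\rfloor$ independent uniform points of the cubes $D$.

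We will plant $J_D=\lfloor\rho N_D/k\rfloor$ clusters in $D$. Note that

$$\sum_DN_D=T(1-O(L^{-4})),\qquad K(1-CL^{-4})\le\sum_DJ_D\le K-K_0. \tag{13}$$

*Step 2: the cluster laws.* Fix a cube, rescale it to the unit torus, and drop the index $D$. Put $N_j=N-(J-j)k$ for $0\le j\le J$, so that $TL^{-C}\le N_j\le T$. For a constant $B$ chosen below, define $\sigma$, $\beta_j$ and $\ell_j$ by

$$\sigma=\frac{L^6}{\sqrt T},\qquad \beta_j^{\,k}=\binom{N_j}kT^{1-1/k}L^{-B},\qquad \ell_j=\frac{(2\pi e)^{-3/2}}{\beta_j\sigma^2}.$$

Since eventually $k\ge B$, the following bounds hold with constants independent of $B$:

$$L^{-C}T^{1+1/(2k)}\le\beta_j\le T^{1+1/k},\qquad L^{-C}T^{-1/k}\le\ell_j\le L^CT^{-1/(2k)}. \tag{14}$$

In particular, $\ell_j\ge\sigma$ and $\sqrt k\,\ell_j\le L^{-5}$.

We drop the index $j$ from $\beta_j$ and $\ell_j$ for the moment. Let $\psi$ be a Gaussian density with a uniform center $z$ and an independent uniform axis $\omega$. Its standard deviation is $\ell$ along $\omega$ and $\sigma$ across it.

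Draw $k$ points from $\psi$, with standardized coordinates $\xi_1,\dots,\xi_k\in\mathbb R^3$, the first coordinate being axial. Condition on the event

$$3k\le\sum_l|\xi_l|^2\le3k+1,\qquad |\xi_{l1}-\xi_{l'1}|\ge k^{-4}\quad(l\ne l').$$

Its probability is at least $ck^{-1/2}-k^{-2}\ge1/k$. The resulting points $y_1,\dots,y_k$ satisfy

$$e^{-1/2}\beta^k\le\prod_l\psi(y_l)\le\beta^k. \tag{15}$$

Reduced modulo 1, they define the cluster law $q^{(j)}$.

*Step 3: the marginals.* Given $(z,\omega)$, all the points lie in the ellipsoid $E=\{Q\le4k\}$. This ellipsoid has diameter $o(1)$ and volume $Ck^{3/2}\ell\sigma^2\le k^2/\beta$.

By (15), the conditional joint density is at most $k\beta^k$. So the conditional $i$-point marginal is at most $k\beta^k(k^2/\beta)^{k-i}$. For $i\ge2$, it vanishes unless $y_1,y_2\in E$ and their distance is at least $\ell k^{-4}$.

Fix two points at such a distance. If both lie in $E$, the sine of the angle between $\omega$ and their difference is at most $4k^{9/2}\sigma/\ell$. This has probability at most $Ck^9\sigma^2/\ell^2$. Given $\omega$, the probability that $y_1\in E$ is $\operatorname{vol}(E)$. By (14), both points lie in $E$ with probability at most

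$$k^C\sigma^4/\ell\le L^CT^{-2+1/k}.$$

Consequently,

$$\|q_i\|_\infty\le L^CT^{-2+1/k}\beta^k(k^2/\beta)^{k-i}\qquad(2\le i\le k).$$

Use $\binom ki\le k^{k-i}$ and $\binom{N_j}k\le T^{k-i}\binom{N_j}i$. We obtain

$$N_j\chi(q^{(j)},N_j)\le L^{C-B}\sum_{l\ge0}(k^4T/\beta)^l\le2L^{C-B},$$

where the last step uses (14). Choose $B$ so that this is at most $L^{-8}$.

Apply Lemma 3 in every cube. Call a cluster *spoiled* if it is altered by the coupling or wraps around the torus. Wrapping has probability at most $C\sqrt k\,\ell\le L^{-4}$. The expected total number of spoiled clusters is thus at most $2KL^{-4}$. W.h.p., there are at most $KL^{-3}$.

*Step 4: the likelihood.* Transport all the densities $\psi$ back to their cubes, and call them $\tilde\psi$. Put

$$g=(1-\rho)f+\frac kT\sum\tilde\psi,\qquad R=\frac{L^2}TI .$$

By (13), this mixture has at most $K$ components and weight at most one. All its covariances are $\succeq R$, and $\operatorname{pen}(R)\le CT/L^2\le K$.

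Everywhere, $g/f\ge1-\rho$. At a point of an unspoiled cluster in $D$,

$$g/f\ge(1-CL^{-4})(k/N_D)\psi(y_l).$$

By (15), such a cluster improves on the baseline $k\log(1-\rho)$ by at least

$$G_j=k\log\frac{k\beta_j}{N_D(1-\rho)}-1.$$

The definition of $\beta_j$ gives $|G_j|\le CL$. Including the spoiled clusters therefore changes $\sum G_j$ by $o(K)$. Using (13),

$$\Lambda(g)\ge\sum_D\Big[N_D\log(1-\rho)+\sum_{j\le J_D}G_j\Big]-o(K).$$

In one cube, we have $N_0\log(1-\rho)=N_0\log(N_0/N)+O(k)$ and $\prod_{j=1}^J\binom{N_j}k=N!/(N_0!\,k!^J)$. So the bracket equals

$$\log\Big[\frac{N!}{N_0!\,k!^J}\Big(\frac{N_0}N\Big)^{N_0}\Big(\frac kN\Big)^{Jk}\Big]+J\Big(L-\frac Lk-B\log L-1\Big)+O(k).$$

By the bounds $(a/e)^a\le a!\le e\sqrt a\,(a/e)^a$, the first term is at least $-CL-CJ\log k$. Summing over the cubes gives

$$\max F\ge K(L-L/k-C\log L).$$

Finally, $L/k\sim\lambda_*/\rho_0$ and $\log L=o(\lambda_*)$. It suffices to choose $\rho_0>1/(1+\delta)$. ∎

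### G. Proof of Theorem 2(a), and of 2(b) for $m=2$

We use Maurey's sampling idea [15]. To *sample with step $\omega$* a finite or continuous Gaussian mixture of mass $a$ means the following. Draw $\lceil a/\omega\rceil$ independent components from its normalized mixing measure, and give them equal weights of sum $a$. This preserves the mixture in expectation. We write $\mathbb E'$ for expectation over these draws, the data being fixed.

Fix $\varepsilon\in(0,1/4]$. Let $G$ be a fixed nonnegative function plus independent nonnegative terms, each bounded by $C\varepsilon^3$. Put $Y=G+\varepsilon f$ and $\bar Y=\mathbb E'Y$. Pointwise, $\operatorname{Var}'Y\le C\varepsilon^3\bar Y$, and so

$$\mathbb E'\frac{\bar Y}Y=1+\mathbb E'\frac{(Y-\bar Y)^2}{\bar YY}\le1+\frac{C\varepsilon^2}f .$$

Jensen's inequality, the bound $\log(1+y)\le\sqrt y$, and (1) give

$$\Lambda(\mathbb E'G)\le\mathbb E'\Lambda(G+\varepsilon f)+C\varepsilon T. \tag{16}$$

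We will construct such a $G$ with mean $\hat g$, at most $T$ components, covariances $\succeq h^2I$, and expected total cost at most $C\varepsilon T$. Then (2), (16), (3) and the concavity of $\alpha_{1/2}$ give

$$-C\le T\big(\alpha_{1/2}(\hat g+\varepsilon f)-1\big)+C\varepsilon T.$$

It follows that $\alpha_{1/2}(\hat g)\ge1-C\sqrt\varepsilon$ w.h.p., which proves consistency.

*The case $m=1$.* By Lemma 1, $\hat g$ is a location mixture of Gaussians of variance $h^2$, and its mixing law has a bounded second moment. Sample it with step $\varepsilon^3h$. There are $O(\varepsilon^{-3}\sqrt T)$ terms, each with $M=1/h\le T$ and expected cost at most $C\log(1/\varepsilon)$. This gives the required $G$.

*The case $m=2$, $K=o(T)$.* Put $V=\varepsilon^{-5}/T$, and divide the components into three groups.

1. Those with $v_j\le V$ and $w_j\ge1/T$ are kept.
2. Those with $v_j\le V$ and $w_j<1/T$ have total mass at most $K/T$. Their sum is sampled with step $\varepsilon^3/T$.
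3. Each component with $v_j>V$ is a location mixture of Gaussians with $v=V$, whose covariance lies on the segment from $h^2I$ to $P_j$. The sum of these mixtures is sampled with step $\varepsilon^3V$.

Each sampled term is bounded by $C\varepsilon^3$. The total number of terms is at most

$$K+K\varepsilon^{-3}+\varepsilon^2T+2\le2\varepsilon^2T.$$

Every term has $M=\sigma_2^{-2}\le CT$ and $\sigma_1/h\le V/h^2\le C\varepsilon^{-5}$. Its cost is therefore at most

$$C\log(r/\varepsilon)\le C\log(1/\varepsilon)+C\varepsilon^4r^2 .$$

By Lemma 1, the first group has $\sum r^2\le CT$, and a group sampled with step $\omega$ has $\mathbb E'\sum r^2\le C/\omega+CL$. Altogether, $\mathbb E'\sum r^2\le C\varepsilon^{-3}T$. The expected total cost is at most $C\varepsilon T$, as required. ∎

### H. Proof of Theorem 2(c) for $m=2$

*Step 1: an estimate close to $f$ gains little.* Fix $\varepsilon\in(0,1/4]$ and suppose $\|\hat g-f\|_1\le\varepsilon^7$. Add a multiple of $f$ to $(\hat g-f)_+$ to obtain a function $u$ of mass exactly $\varepsilon^7$. By Lemma 1, $\int|x|^2u\le C$.

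Let $\varphi=\mathcal N(0,\varepsilon^2h^2I)$. Since $P_j\succeq h^2I$,

$$\hat g\le(1+\varepsilon^2)\,\hat g*\varphi\le(1+\varepsilon^2)(f*\varphi+u*\varphi).$$

Keep the $K_0$ components of $f*\varphi$, and sample the location mixture $u*\varphi$ with step $\varepsilon^5/T$. There are at most $2\varepsilon^2T$ sampled terms, each bounded by $C\varepsilon^3$.

Take $h_0=\varepsilon h$ in Proposition 1. The kept components cost $O(\log L)$. A sampled term has $M\le C\varepsilon^{-2}T$ and $\mathbb E'r^2\le C\varepsilon^{-7}$, so its expected cost is at most $C\log(1/\varepsilon)$. By (16) and (3) with $\theta=1$, w.h.p.,

$$\|\hat g-f\|_1\le\varepsilon^7\quad\Longrightarrow\quad\Lambda(\hat g)\le C\varepsilon T. \tag{17}$$

*Step 2: a linear gain is available.* Let $B$ be large and $\zeta>0$ small, both fixed, with $\zeta\le\min_{[0,B]^2}f$. Put $\sigma^2=1/(\zeta T)$. Let $\mu_j$ run over the $N\sim B^2\zeta T$ points of $\sigma\mathbb Z^2\cap[0,B]^2$, and put

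$$f_j=f(\mu_j),\qquad \phi_j=\mathcal N(\mu_j,\sigma^2I),\qquad Y_j=\phi_j/f,\qquad Z_j=\sum_t(Y_j(x_t)-1).$$

In this step, $c_0,c_1,C_1$ are absolute constants. The bound on $\nabla\log f$ gives, uniformly in $j$,

$$f_j\int\frac{\phi_j}f\to1,\qquad \mathbb EY_j^q\sim q^{-1}(2\pi\sigma^2f_j)^{1-q}\quad(q=2,4).$$

It also gives $Y_j\le C_B\,\mathcal N(\mu_j,2\sigma^2I)$.

The variables $Z_j$ are centered. Since $T\sigma^2f_j\ge1$, they satisfy $\mathbb EZ_j^4\le C_1(\mathbb EZ_j^2)^2$. By Hölder's inequality,

$$\mathbb EZ_j^+\ge c_1\sqrt{T/(\sigma^2f_j)}.$$

For a constant $a>0$, put

$$\bar w_j=a\sigma\sqrt{f_j/T},\qquad H=\sum_j\bar w_jY_j,\qquad \bar W=\sum_j\bar w_j=\mathbb EH.$$

The function $H$ is bounded uniformly in $T$, and $\bar W\le CaB^2\sqrt\zeta$. The Cauchy–Schwarz inequality and $\sum_j\phi_j=O(\sigma^{-2})$ give

$$\mathbb EH^2\le\int\Big(\sum_j\phi_j\Big)\Big(\sum_j\bar w_j^2\phi_j\Big)\frac1f\le C_1a^2N/T .$$

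Take $w_j=\bar w_j\mathbf 1\{Z_j>0\}$ and

$$g=\Big(1-\sum_jw_j\Big)f+\sum_jw_j\phi_j,\qquad R=\sigma^2I.$$

If $\bar W\le\frac12$, the inequality $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$ gives

$$\Lambda(g)\ge\Xi:=\sum_j\bar w_jZ_j^+-\sum_t(H(x_t)+\bar W)^2 .$$

For a small absolute constant $a$, we have $\mathbb E\Xi\ge(c_1a-4C_1a^2)N\ge2c_0N$. Changing one observation changes $\Xi$ by a bounded amount, so the Efron–Stein inequality gives $\operatorname{Var}\Xi=O(T)$. Thus, w.h.p.,

$$\Lambda(g)-\operatorname{pen}(R)\ge\big(c_0B^2-\tfrac12\operatorname{Tr}\Psi\big)\zeta T .$$

Choose $B$ to make the coefficient positive. Then choose $\zeta$ small enough that also $\bar W\le\frac12$ and $B^2\zeta<\kappa$. When $K\ge\kappa T$, the mixture $g$ has at most $K$ components, so $\max F\ge cT$ w.h.p. By (2) and (17), $\|\hat g-f\|_1>\varepsilon^7$ w.h.p. for a sufficiently small fixed $\varepsilon$. ∎
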